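\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bA}{\mathbf{A}_m}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bP}{\boldsymbol{\Psi}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hb}{\widehat{\boldsymbol{\beta}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Law}{\mathcal{L}}

\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}

\begin{center}
{\Large \textbf{On the best prediction from the estimated slope\\[2pt]
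in spatial functional linear regression}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} In spatial functional linear regression, one predicts at a non-visited site by inserting the new curve in the fitted model, and the true slope serves as the benchmark. We ask how well one can do with an arbitrary function of the fitted smoothing spline and the new curve. For Gaussian fields with separable covariance, we find the exact asymptotic value of the smallest mean squared error at every site, and a linear predictor that attains it. At sites correlated with the sample, the estimated slope is more useful than the true one precisely when the number $p$ of points per curve is at least of the order of the number $N$ of sites. If $p/N\to\infty$ and the noise has the same spatial correlation as the curves, a weighted spline is as useful as the whole sample together with the true parameters. We also determine, in total variation, how much the estimator depends on the new curve.

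\section{Introduction}

\noindent Let a scalar field $(Y_\bi)$ and a field of random curves $(X_\bi)$ be linked by
\begin{equation}\label{model}
Y_\bi=\beta_0+\int_0^1\beta(t)X_\bi(t)\,dt+\epsilon_\bi,\qquad \bi\in\mathcal D,
\end{equation}
where $\Z^d\subset\mathcal D\subset\R^d$, the intercept $\beta_0$ and the slope $\beta$ are unknown, and $(\epsilon_\bi)$ is a spatially correlated noise of variance $\sigma^2$, independent of the curves. Crambes, Kneip and Sarda \cite{CKS} analysed a smoothing spline estimator $(\widehat\beta_0,\widehat\beta)$ for independent data. Bouka, Dabo-Niang and Nkiet \cite{BDN} carried it over to mixing fields; see \cite{BNMN,MBS} for recent work on related spatial models. In \cite{BDN}, the plug-in prediction at a non-visited site $\bi_0$ is compared, conditionally on $(\widehat\beta_0,\widehat\beta)$, with $Y^*_{\bi_0}=\beta_0+\langle\beta,X_{\bi_0}\rangle$. There the curves have a separable covariance, the site is kept away from the sample, and the number $p$ of points per curve is large compared with the number $N$ of sites.

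Someone who holds the true parameters and the curve $X_{\bi_0}$ cannot improve on $Y^*_{\bi_0}$, whose mean squared error is $\sigma^2$. Kriging of the residuals \cite{Gol} does better, but it requires the sample. Our question is the following: \emph{how well can $Y_{\bi_0}$ be predicted by someone who holds only $(\widehat\beta_0,\widehat\beta)$ and the new curve?}

For Gaussian fields we show that the answer is
\[
\sigma^2-\frac{p\,a_n^2}{p\,b_n+\tau_n}+o(1),
\]
where $a_n$, $b_n$ and $\tau_n\asymp N$ are explicit functions of the two spatial covariances. The slope, the smoothing parameter, the order of the spline and the temporal covariance do not appear. Although $\widehat\beta$ is consistent, its vanishing error stores the residuals, and the new curve retrieves those of the sites near $\bi_0$. When $p\gg N$, the regime of \cite{BDN}, the benchmark $Y^*_{\bi_0}$ can therefore be beaten by a constant factor.

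We know of no earlier answer to this question. The closest work on correlated samples is \cite{AZP}. It gives the asymptotic risk of ridge regression in a separable Gaussian model, also at a test point correlated with the sample, but it treats the plug-in rule only. The idea that a released statistic can be probed by an inner product with one record, once the dimension reaches the sample size, comes from work on the privacy of sample means \cite{SOJH,DSSUV}. The use of normal equations to recover training data appears in \cite{KRS,BCH}, where the design or all the other records are known. Optimal tests of membership based on one prediction of ridge regression are studied in \cite{TMJB} for independent data. In our problem no record of the sample is known, and the target lies outside the sample. The main work is the lower bound over all measurable rules, which requires the conditional law of the new curve given the whole estimator.

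Section 2 describes the estimator and a corrected prediction. Section 3 contains the assumptions and the theorems, Section 4 works out an example, and Section 5 gives the proofs.

\section{Smoothing spline estimation and corrected prediction}

\noindent The visited sites form a set $\mathcal S_n\subset\{1,\dots,n\}^d$ of cardinality $N$, with $N/n^d\to1$. The site $\bi_0\in\mathcal D\setminus\mathcal S_n$ is arbitrary and may depend on $n$. Each curve is recorded as $\bx_\bi=(X_\bi(t_1),\dots,X_\bi(t_p))^T$, where $t_j=j/p$, and we write $\bx_0=\bx_{\bi_0}$. Let $\mathbf X$ be the $N\times p$ matrix with rows $\bx_\bi^T$, $\bi\in\mathcal S_n$, let $\mathbf Y$ be the vector of responses, and let $\one=(1,\dots,1)^T\in\R^N$.

Fix $m\ge1$. The penalty matrix of \cite{CKS,BDN} is defined by
\[
\boldsymbol\alpha^T\bA\boldsymbol\alpha=\|\mathbf P_m\boldsymbol\alpha\|^2+p\int_0^1 s_{\boldsymbol\alpha}^{(m)}(t)^2\,dt,\qquad\boldsymbol\alpha\in\R^p.
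\]
Here $\mathbf P_m$ is the orthogonal projection on the discretized polynomials of degree less than $m$, and $s_{\boldsymbol\alpha}$ is the natural spline of order $2m$ that interpolates $\boldsymbol\alpha$ at $t_1,\dots,t_p$. The pair $(\widehat\beta_0,\hb)$ minimizes
\begin{equation}\label{crit}
\Big\|\mathbf Y-\alpha_0\one-\frac1p\mathbf X\boldsymbol\alpha\Big\|^2+\frac{N\rho}{p}\,\boldsymbol\alpha^T\bA\boldsymbol\alpha
\end{equation}
over $(\alpha_0,\boldsymbol\alpha)$, and $\widehat\beta=s_{\hb}$. This is the slope estimator of \cite{BDN}. In the intercept and in the plug-in prediction $\widehat Y_{\bi_0}=\widehat\beta_0+\bx_0^T\hb/p$ we use Riemann sums, since only the recorded values are available.

Let $e=\mathbf Y-\widehat\beta_0\one-\mathbf X\hb/p$ be the vector of residuals. The normal equations read
\begin{equation}\label{normal}
\mathbf U:=N\rho\,\bA\hb=\sum_{\bi\in\mathcal S_n}e_\bi\,\bx_\bi .
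\end{equation}
The left side is computed from $\widehat\beta$ alone, while the right side attaches each residual to its curve. This suggests the corrected prediction
\begin{equation}\label{pred}
\widetilde Y_{\bi_0}=\widehat Y_{\bi_0}+\omega\,\bx_0^T\mathbf M\,\mathbf U,
\end{equation}
where $\omega$ is a scalar and $\mathbf M$ is a symmetric matrix that approximately whitens the curves.

\section{Assumptions and main results}

\subsection{Assumptions}

\begin{assumption}\label{a1}
$\beta$ belongs to the Sobolev space $H^m([0,1])$.
\end{assumption}

\begin{assumption}\label{a2}
$(X_\bi)$ is a centered Gaussian field of continuous curves with
\[
\operatorname{Cov}(X_\bi(t),X_\bj(s))=g(|t-s|)\,\Psi(\bi-\bj),\qquad\Psi(0)=1.
\]
The function $g$ is continuous, and $\Sigma=(g(|t_j-t_k|))_{j,k\le p}$ is invertible for every $p$.
\end{assumption}

\begin{assumption}\label{a3}
$(\epsilon_\bi)$ is centered, is independent of $(X_\bi)$, and has covariance $C(\bi-\bj)$, with $C(0)=\sigma^2$.
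\end{assumption}

\begin{assumption}\label{a4}
$\sup_{\bi\in\mathcal D}\sum_{\bj\in\Z^d}(|\Psi(\bi-\bj)|+|C(\bi-\bj)|)<\infty$, and the Fourier series of $\Psi$ and $C$ on $\Z^d$ do not vanish.
\end{assumption}

\begin{assumption}\label{a5}
As $n\to\infty$, we have $p\to\infty$, $\rho\to0$ and $N^{2m+1}\rho\to\infty$.
\end{assumption}

\begin{assumption}\label{a6}
$(\epsilon_\bi)$ is Gaussian.
\end{assumption}

\noindent The covariance in Assumption \ref{a2} is the separable one of \cite{BDN}, without isotropy. Gaussianity replaces the boundedness and mixing conditions of that paper. Invertibility of $\Sigma$ excludes curves that span a finite-dimensional space. Assumption \ref{a4} holds for exponential covariances. Assumption \ref{a5} covers every $\rho$ allowed in Corollary 1 and Theorem 2 of \cite{BDN}, and it imposes no relation between $p$ and $N$.

\subsection{The results}

\noindent With indices $\bi,\bj\in\mathcal S_n$, define the matrices $\bP=(\Psi(\bi-\bj))$ and $\bC=(C(\bi-\bj))$, and the vectors $\psi=(\Psi(\bi-\bi_0))$ and $\bc=(C(\bi-\bi_0))$. Let $W$ be the orthogonal projection on $\one^\perp$, and put
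\begin{equation}\label{abt}
a_n=\bc^TW\psi,\qquad b_n=\psi^TW\bC W\psi,\qquad\tau_n=\tr(\bP\bC),\qquad R_n=\sigma^2-\frac{p\,a_n^2}{p\,b_n+\tau_n}.
\end{equation}
Thus $b_n$ is the variance of $\sum_\bi\Psi(\bi-\bi_0)(\epsilon_\bi-\overline\epsilon)$, and $a_n$ is its covariance with $\epsilon_{\bi_0}$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Since $\bi_0$ may vary with $n$, the remainders below are uniform in the site.

\begin{thm}\label{t1}
Suppose that Assumptions \ref{a1}--\ref{a5} hold. Let $\omega=a_n/(pb_n+\tau_n)$, and let $\mathbf M$ be a deterministic symmetric matrix such that $J=\Sigma^{1/2}\mathbf M\Sigma^{1/2}$ satisfies
\begin{equation}\label{J}
\|J\|=O(1),\qquad\|J-I\|_F^2=o(p).
\end{equation}
Then
\[
\E(Y_{\bi_0}-\widehat Y_{\bi_0})^2=\sigma^2+o(1)\qquad\text{and}\qquad\E(Y_{\bi_0}-\widetilde Y_{\bi_0})^2=R_n+o(1).
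\]
Condition \eqref{J} holds for $\mathbf M=\Sigma^{-1}$. If $g$ is twice continuously differentiable on $[0,1]$ and $g'(0)<0$, it also holds for the matrix given by
\begin{equation}\label{incr}
\bx^T\mathbf M\mathbf U=\frac{p}{2|g'(0)|}\sum_{j=1}^{p-1}(x_{j+1}-x_j)(U_{j+1}-U_j).
\end{equation}
\end{thm}

\noindent In \eqref{incr}, which applies for instance to Ornstein--Uhlenbeck curves, the correction is a quadratic covariation and involves $g$ through one number only. The next theorem shows that \eqref{pred} extracts all that the estimator contains about $Y_{\bi_0}$.

\begin{thm}\label{t2}
Under Assumptions \ref{a1}--\ref{a6},
\[
\inf_\phi\,\E\big(Y_{\bi_0}-\phi(\widehat\beta_0,\widehat\beta,\bx_0)\big)^2=R_n+o(1).
\]
The infimum is over all measurable functions, which may depend on $\bi_0$, $\beta_0$, $\beta$ and all the covariances.
\end{thm}

\noindent Since $b_n=O(1)$ and $\tau_n\asymp N$, the plug-in rule is asymptotically optimal at every site when $p/N\to0$. If $a_n$ and $p/N$ stay away from zero, the optimal error stays below $\sigma^2$. For positive $\Psi$ and $C$, the condition on $a_n$ holds at every lattice site within bounded distance of the sample.

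In \cite{BDN} the function $\Psi$ is known, and the simulated noise has the same correlation as the scores of the curves. In that situation one may weight the criterion, replacing the first term of \eqref{crit} by $\|\bP^{-1/2}(\mathbf Y-\alpha_0\one-\mathbf X\boldsymbol\alpha/p)\|^2$. We still put $\mathbf U=N\rho\bA\hb$.

\begin{cor}\label{c1}
Suppose that Assumptions \ref{a1}--\ref{a6} hold with $C=\sigma^2\Psi$, and let
\[
k_n=\psi^T\bP^{-1}\psi-\frac{(\one^T\bP^{-1}\psi)^2}{\one^T\bP^{-1}\one}.
\]
The best prediction from the true parameters, all the curves and all the observed responses has error $\sigma^2(1-k_n)+o(1)$. The best prediction from the weighted estimator and $\bx_0$ has error
\[
\sigma^2(1-k_n)+\sigma^2\,\frac{Nk_n}{N+pk_n}+o(1).
\]
It is attained by \eqref{pred} with $\omega=k_n/(N+pk_n)$ and $\mathbf M$ as in Theorem \ref{t1}.
\end{cor}

\noindent The loss from discarding the sample and keeping only the weighted estimator is thus at most $\sigma^2N/p+o(1)$, at every site.

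We return to the unweighted estimator and measure its dependence on the new curve. Write $\Law$ for a law and $\dtv(P,P')=\sup_A|P(A)-P'(A)|$, and put
\[
\mathcal T_n=\dtv\big(\Law(\widehat\beta_0,\widehat\beta,\bx_0),\ \Law(\widehat\beta_0,\widehat\beta)\otimes\Law(\bx_0)\big),\qquad\lambda_n=\frac{p\,b_n}{\tau_n}.
\]

\begin{thm}\label{t3}
Under Assumptions \ref{a1}--\ref{a6},
\[
\mathcal T_n=\dtv\big(\Nor(0,1+\lambda_n),\Nor(0,1)\big)+o(1).
\]
In particular, $\mathcal T_n\to0$ if and only if $p\|W\psi\|^2/N\to0$.
\end{thm}

\begin{cor}\label{c2}
Suppose in addition that $\mathcal S_n=\{1,\dots,n\}^d$, $\Psi(\bk)=\exp(-\vartheta\|\bk\|)$ and $p/N\to\infty$. Let $\bi_0\in\Z^d$ be at distance $L_n$ from $\mathcal S_n$. Then
\[
\mathcal T_n\to1\ \text{ if }\ \limsup\frac{2\vartheta L_n}{\ln(p/N)}<1,\qquad
\mathcal T_n\to0\ \text{ if }\ \liminf\frac{2\vartheta L_n}{\ln(p/N)}>1.
\]
\end{cor}

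\noindent So a separation that depends on $n$ alone, as in \cite{BDN}, cannot make the new curve nearly independent of the estimator in total variation for all $p$. This does not conflict with strong mixing, which is a weaker notion.

\section{A numerical illustration}

\noindent Take $d=1$ and $\Psi(k)=C(k)/\sigma^2=q^{|k|/2}$ with $0<q<1$, and let $p/N\to\gamma$. Then $\tau_n/(N\sigma^2)\to(1+q)/(1-q)$. Summing geometric series gives the following limits.

\medskip
\noindent\textbf{Case A} ($\bi_0=n+1$, just beyond the full grid):
\[
\frac{a_n}{\sigma^2}\to\frac q{1-q},\qquad\frac{b_n}{\sigma^2}\to\frac{q(1+q)}{(1-q)^2},\qquad k_n\to q.
\]
\textbf{Case B} ($\bi_0=\lfloor n/2\rfloor$, the only missing site):
\[
\frac{a_n}{\sigma^2}\to\frac{2q}{1-q},\qquad\frac{b_n}{\sigma^2}\to\frac{2q(1+2q)}{(1-q)^2},\qquad k_n\to\frac{2q}{1+q}.
\]
Table 1 evaluates the formulas of Theorem \ref{t2} and Corollary \ref{c1}; no simulation is involved. On this scale the true slope has error $1$.

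\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
Case&Estimator&$\gamma=0$&$\gamma=0.1$&$\gamma=1$&$\gamma=10$&$\gamma=\infty$\\\hline
A&unweighted&1&0.970&0.833&0.697&0.667\\\cline{2-7}
&weighted&1&0.976&0.833&0.583&0.500\\\hline
B&unweighted&1&0.895&0.636&0.518&0.500\\\cline{2-7}
&weighted&1&0.958&0.733&0.420&0.333\\\hline
\end{tabular}

\medskip
\textbf{Table 1:} Limit of the optimal error divided by $\sigma^2$, for $q=1/2$
\end{center}

\noindent Weighting does not always help. In Case A the two reductions of the error are
\[
\frac{\gamma q^2}{(1+q)(\gamma q+1-q)}\quad\text{(unweighted)},\qquad\frac{\gamma q^2}{\gamma q+1}\quad\text{(weighted)}.
\]
For every $q$, the unweighted spline is the more informative one exactly when $0<\gamma<1$.

\section*{Conclusion}

\noindent A spline fitted to densely recorded spatial curves carries information on the noise field as well as on the slope. Its value for prediction is given by $R_n$, it appears at $p\asymp N$, and one linear correction recovers all of it. The correction uses the spatial correlations of the curves and of the noise. It also uses the fine structure of $\widehat\beta$, so the results concern the exact minimizer of \eqref{crit} and not a rounded or low-rank version. We have not treated non-Gaussian curves, or values of $\rho$ outside Assumption \ref{a5}.

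\section{Proofs}

\subsection{Notation and two useful lemmas}

\noindent The letter $K$ denotes constants that do not depend on $n$, $p$, $\rho$ or $\bi_0$. We take $n$ large and write $a,b,\tau$ for $a_n,b_n,\tau_n$. Given the curves, the errors in Theorem \ref{t1} are affine in the noise, so their mean squares depend on the noise only through $C$. We may therefore use Assumption \ref{a6} throughout.

Put $\iota=\one/\|\one\|$. The spatial structure enters the proofs of the theorems only through
\begin{equation}\label{P}
K^{-1}I\preceq\bP,\bC\preceq KI,\qquad\|\one\|\to\infty,\qquad\|W\bC\iota\|\to0,\qquad\iota^T\bc\to0.
\end{equation}
The first and last properties follow directly from Assumption \ref{a4}. For the third, let $\overline C=\sum_{\bk\in\Z^d}C(\bk)$. The coordinates of $\bC\one-\overline C\one$ are bounded, and the mean of their absolute values is at most
\[
\sum_\bk|C(\bk)|\,\frac{\#\{\bi\in\mathcal S_n:\bi-\bk\notin\mathcal S_n\}}N,
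\]
which tends to $0$ by dominated convergence. Hence $\|\bC\one-\overline C\one\|=o(\sqrt N)$.

Since $\psi^T\bP^{-1}\psi\le1$ and $\bc^T\bC^{-1}\bc\le\sigma^2$, we get from \eqref{P}
\[
\|\psi\|+\|\bc\|\le K,\qquad b\asymp\|W\psi\|^2\le K,\qquad a^2\le\sigma^2b,\qquad\tau\asymp N.
\]

We now whiten the curves. Put $z_\bi=\Sigma^{-1/2}\bx_\bi$, $z_0=z_{\bi_0}$, $Z=\mathbf X\Sigma^{-1/2}$, and
\[
\widehat\theta=\Sigma^{1/2}\hb/p,\qquad\Lambda=Np\rho\,\Sigma^{-1/2}\bA\Sigma^{-1/2},\qquad B=(Z^TWZ+\Lambda)^{-1}.
\]
The columns of $Z$ are independent with law $\Nor(0,\bP)$. Write $\langle\beta,X_\bi\rangle=z_\bi^T\theta+V_\bi$, where $\theta=\E[\langle\beta,X_\bi\rangle z_\bi]$, so that $\|\theta\|\le K$. By separability, the Gaussian field $(V_\bi)$ is independent of $(z_\bi)$ and has covariance $\sigma_V^2\Psi$ for some $\sigma_V^2\ge0$.

Let $\boldsymbol\beta=(\beta(t_j))_{j\le p}$ and $\theta^\circ=\Sigma^{1/2}\boldsymbol\beta/p$. The continuity of $\beta$ and $g$, and the minimizing property of natural splines, give
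\begin{equation}\label{disc}
\sigma_V^2+\|\theta-\theta^\circ\|^2=\E\big(\langle\beta,X_\bi\rangle-\boldsymbol\beta^T\bx_\bi/p\big)^2\to0,\qquad\theta^{\circ T}\Lambda\theta^\circ\le KN\rho.
\end{equation}
So $Y_\bi=\beta_0+z_\bi^T\theta+\eta_\bi$, where the field $\eta_\bi=\epsilon_\bi+V_\bi$ is independent of $(z_\bi)$.

From now on, $\bC,\bc,\sigma^2,a,b,\tau$ refer to $(\eta_\bi)$. This preserves \eqref{P}, multiplies $\sigma^2$, $b$ and $\tau$ by $1+o(1)$, and changes $a$ by $o(b)$. It therefore changes $R_n$ by $o(1)$ and $\lambda_n$ by a factor $1+o(1)$. The coefficient in Theorem \ref{t1} becomes
\begin{equation}\label{omega}
\omega=\frac{a+o(\sqrt b)}{pb+\tau}.
\end{equation}

Put $\eta=(\eta_\bi)_{\bi\in\mathcal S_n}$, $\eta_0=\eta_{\bi_0}$, $\delta=\widehat\theta-\theta$, $\mu=\|\one\|(\widehat\beta_0-\beta_0)$ and $u=\Sigma^{-1/2}\mathbf U$. The normal equations become
\begin{equation}\label{ne}
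u=\Lambda\widehat\theta=Z^Te,\qquad e=W(\eta-Z\delta),\qquad\eta=e+\mu\iota+Z\delta.
\end{equation}
The triples $(\widehat\beta_0,\widehat\beta,\bx_0)$ and $(\mu,u,z_0)$ generate the same $\sigma$-field.

\begin{lem}\label{l1}
We have $\tr\Lambda^{-1}\le KN^{2m}$ and $D:=N\tr(NI+\Lambda)^{-1}=o(N)$. There is an event $\Omega$ with $\p(\Omega^c)\le K\exp(-N/K)$ on which
\[
\|B\|\le K/N,\qquad\tr B\le KD/N,\qquad\|Z\|^2\le K(N+p),\qquad\|\eta\|^2+\|e\|^2\le KN.
\]
\end{lem}

\noindent\textit{Proof.} Split $]0,1]$ into $k\le p$ equal intervals. Each interval $I'$ contains at most $2p/k$ points $t_j$. On $I'$, the function $s_{\boldsymbol\alpha}$ differs from a Taylor polynomial of degree $m-1$ by at most $k^{1/2-m}\|s_{\boldsymbol\alpha}^{(m)}\|_{L^2(I')}$. The space $E_k$ of discretized piecewise polynomials, of dimension at most $mk$, therefore satisfies
\[
\operatorname{dist}(\boldsymbol\alpha,E_k)^2\le2k^{-2m}\,p\int_0^1s_{\boldsymbol\alpha}^{(m)}(t)^2\,dt.
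\]
It follows that at most $mk$ eigenvalues of $\bA$ are smaller than $k^{2m}/2$, which is also true for $k>p$. The case $k=1$ gives $\bA\succeq I/2$.

Let $T=N\Lambda^{-1}=(p\rho)^{-1}\Sigma^{1/2}\bA^{-1}\Sigma^{1/2}$. Since $\tr\Sigma=pg(0)$, we have $\tr T\le2g(0)/\rho$, which gives the first claim. Moreover, $T$ is the sum of two nonnegative matrices, one of rank at most $mk$ and one of trace at most $2g(0)k^{-2m}/\rho$. With $k=\lceil\rho^{-1/(2m+1)}\rceil$ we obtain
\[
D=\tr\big(T(I+T)^{-1}\big)\le mk+2g(0)k^{-2m}/\rho\le K\rho^{-1/(2m+1)}=o(N).
\]

By \eqref{P}, $Z^TWZ\succeq K^{-1}G_1^TG_1$ for an $(N-1)\times p$ standard Gaussian matrix $G_1$. We use the following consequence of \cite{KL}. Let $\widehat T_0$ be the sample covariance of $N'$ independent $\Nor(0,T_0)$ vectors, where $\|T_0\|\le1$ and $\tr T_0\le N'$. Then, for $1\le s\le N'$,
\[
\p\Big(\|\widehat T_0-T_0\|>K\sqrt{(\tr T_0+s)/N'}\Big)\le\exp(-s).
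\]
Apply this to the rows of $G_1T_0^{1/2}$, with $T_0=N(NI+\Lambda)^{-1}$ and $s$ a small multiple of $N$. Outside an exponentially small event,
\[
G_1^TG_1\succeq(N-1)I-\tfrac14(NI+\Lambda),\qquad\text{hence}\qquad B\preceq K(NI+\Lambda)^{-1}.
\]
This gives the two bounds on $B$. Comparing the minimum of \eqref{crit} with its value at $(\beta_0,0)$ gives
\begin{equation}\label{basic}
\|e\|^2+\widehat\theta^T\Lambda\widehat\theta\le\|Z\theta+\eta\|^2.
\end{equation}
The remaining claims follow from the standard Gaussian tail bounds for $\|Z\|$, $\|Z\theta\|$ and $\|\eta\|$.\hfill$\Box$

\medskip
Because $B(Z^TWZ+\Lambda)B=B$, we always have
\begin{equation}\label{B}
\|BZ^TW\|^2\le\|B\|,\qquad\|B\Lambda^{1/2}\|^2\le\|B\|,\qquad\|BZ^TW\|_F^2\le\tr B.
\end{equation}
We also have
\[
\tr B\le\tr\Lambda^{-1},\qquad\|ZBZ^TW\|_F\le\|Z\Lambda^{-1/2}\|_F,\qquad\|Z\widehat\theta\|\le\|Z\Lambda^{-1/2}\|_F\|\Lambda^{1/2}\widehat\theta\|.
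\]
Together with \eqref{basic}, this shows that every moment of
\[
\|\eta\|,\quad\|e\|,\quad\|\delta\|,\quad\|Z\delta\|,\quad\tr B,\quad\|ZBZ^TW\|_F,\quad\|Z\|/\sqrt{N+p}
\]
is bounded by a power of $N$, uniformly in $p$. By the Cauchy--Schwarz inequality, any fixed product of these variables has an exponentially small expectation on $\Omega^c$. This allows us to use the bounds of Lemma \ref{l1} inside the expectations below.

\begin{lem}\label{l2}
The quantities $\E\|\delta\|^2$, $\nu_n:=\sup_{\|v\|=1}\E(v^TZ\delta)^2$ and $\E(z_0^T\delta)^2$ tend to $0$.
\end{lem}

\noindent\textit{Proof.} By \eqref{ne},
\[
\delta=BZ^TW\eta-B\Lambda\theta^\circ-(\theta-\theta^\circ)+BZ^TWZ(\theta-\theta^\circ).
\]
So \eqref{disc}, \eqref{B} and Lemma \ref{l1} give $\E\|\delta\|^2\le K(D/N+\rho+\|\theta-\theta^\circ\|^2)+o(1)\to0$.

Let $x\sim\Nor(0,I_p)$, and let $F:\R^p\to\R^p$ be smooth, with $F(x)$ and its Jacobian matrix $\nabla F(x)$ square integrable. The second-order Stein identity \cite{BZ} states that
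\[
\E(x^TF-\tr\nabla F)^2=\E\|F\|^2+\E\tr\big((\nabla F)^2\big).
\]
Consequently,
\begin{equation}\label{stein}
\E(x^TF)^2\le2\,\E\|F\|^2+4\,\E\|\nabla F\|_*^2.
\end{equation}

Suppose that $Z=\chi x^T+Z'$, where $\chi$ is deterministic, $\|\chi\|\le K$, and $x,Z',\eta$ are independent. Differentiating \eqref{ne} in $x$, with $(Z',\eta)$ fixed, gives
\begin{equation}\label{jac}
\nabla\delta=B\big((\chi^Te)I-Z^TW\chi\,\delta^T\big).
\end{equation}
Thus $\|\nabla\delta\|_*\le|\chi^Te|\tr B+K\|B\|^{1/2}\|\delta\|$, and $\E(\chi^Te)^2\le K(1+\nu_n)$ by \eqref{ne}. Applying \eqref{stein} conditionally on $(Z',\eta)$, we get
\begin{equation}\label{self}
\E(x^T\delta)^2\le K(D/N)^2(1+\nu_n)+o(1),
\end{equation}
uniformly in $\chi$.

For a unit vector $v$, we may take $x=Z^Tv/\sqrt{v^T\bP v}$ and $\chi=\bP v/\sqrt{v^T\bP v}$. Then \eqref{self} yields $\nu_n\le o(1)(1+\nu_n)$. Since $\nu_n$ is finite, $\nu_n\to0$. The choice $x=z_0$, $\chi=\psi$ in \eqref{self} gives the last claim.\hfill$\Box$

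\medskip
In particular, for every deterministic $v\in\R^N$,
\begin{equation}\label{cons}
\E(v^Te)^2\le K\|Wv\|^2,\qquad\E\mu^2\le K,\qquad\E\|Z\delta\|^2+\E\|e-\eta\|^2=o(N).
\end{equation}

\subsection{Proof of Theorem \ref{t1}}

\noindent We have $Y_{\bi_0}-\widehat Y_{\bi_0}=\eta_0-\mu/\|\one\|-z_0^T\delta$. By Lemma \ref{l2} and \eqref{cons}, the last two terms tend to $0$ in $L^2$. This proves the first claim.

Write $u=Z^TW\eta-F$ with $F=Z^TWZ\delta$, and put $S=\psi^Te$. The correction in \eqref{pred} is $\omega z_0^TJu$. We first show that $F$ does not contribute to it. By Lemma \ref{l1} and \eqref{cons},
\begin{equation}\label{F}
\E\|F\|^2=o\big(N(N+p)\big).
\end{equation}
Use \eqref{jac} with $x=z_0$ and $\chi=\psi$, together with $\nabla u=\Lambda\nabla\delta$ and $\Lambda B=I-Z^TWZB$. This gives
\[
\nabla F=(\psi^TWZ\delta)\,I+S\,Z^TWZB+Z^T(W-WZBZ^TW)\psi\,\delta^T.
\]
Since $0\preceq WZBZ^TW\preceq W$, the nuclear norms of the three terms are at most
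\[
p\,|\psi^TWZ\delta|,\qquad|S|\sqrt p\,\|Z\|\sqrt{\tr B},\qquad\|Z\|\,\|W\psi\|\,\|\delta\|.
\]
Recall that $\|W\psi\|^2\le Kb$, $\E S^2\le Kb$ and $|S|\le\|W\psi\|\|e\|$. Lemmas \ref{l1} and \ref{l2} then give $\E\|\nabla F\|_*^2=o(pb(N+p))$. By \eqref{stein} and \eqref{F},
\[
\E(z_0^TJF)^2=o\big((N+p)(N+pb)\big).
\]
On the other hand, \eqref{omega} and $b(N+p)\le K(N+pb)$ imply
\[
\omega^2\le\frac{Kb}{(N+pb)^2}\le\frac K{(N+p)(N+pb)}.
\]
So $\omega z_0^TJF\to0$ in $L^2$.

It remains to compute the mean square of $\eta_0-\omega z_0^TJZ^TW\eta$. Given $(\eta,\eta_0)$, the $p$ pairs of coordinates of $z_0$ and $Z^TW\eta$ are independent centered normal pairs. Their variances are $1$ and $Q_0=\eta^TW\bP W\eta$, and their covariance is $S_0=\psi^TW\eta$. Hence $z_0^TJZ^TW\eta$ has conditional mean $S_0\tr J$ and conditional variance $\|J\|_F^2(Q_0+S_0^2)$.

We have $\E(\eta_0S_0)=a$, $\E S_0^2=b$ and $\E Q_0=\tau+O(1)$. By \eqref{J}, $\tr J\sim p$ and $\|J\|_F^2\sim p$. Since $\omega pa$ and $\omega^2p(pb+\tau)$ are bounded,
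\[
\E(\eta_0-\omega z_0^TJZ^TW\eta)^2=\sigma^2-2\omega pa+\omega^2p(pb+\tau)+o(1)=R_n+o(1),
\]
where the last step uses \eqref{omega}.

Finally, \eqref{incr} corresponds to $\mathbf M=p\,\Delta^T\Delta/(2|g'(0)|)$, where $\Delta$ is the $(p-1)\times p$ matrix of first differences. The diagonal entries of $\Delta\Sigma\Delta^T$ equal $2|g'(0)|/p+O(p^{-2})$. Its other entries are, up to sign, second differences of $g$, hence uniformly $O(p^{-2})$. So $p\,\Delta\Sigma\Delta^T/(2|g'(0)|)$ is within $O(1)$ of the identity in Frobenius norm. The matrix $J$ has the same eigenvalues and one additional zero, so \eqref{J} holds.\hfill$\Box$

\subsection{Proofs of Theorems \ref{t2} and \ref{t3}}

\subsubsection{Lemma}

\noindent Put
\[
Q=e^T\bP e,\qquad S=\psi^Te,\qquad\Theta=(\mu,u,Q),\qquad\xi=\frac{z_0-Su/Q}{\sqrt{1-S^2/Q}}.
\]
We shall see that $e$ has a density on $\iota^\perp$, so $S^2<Q$ almost surely by the Cauchy--Schwarz inequality. The variables $\eta^T\bP\eta$ and $\eta^T\bC^{-1}\eta$ have means $\tau$ and $N$, and variances $O(N)$. With \eqref{cons}, this gives
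\begin{equation}\label{lln}
Q/\tau\to1,\qquad\eta^T\bC^{-1}e/N\to1\qquad\text{in probability}.
\end{equation}

\begin{lem}\label{l3}
Let $v_1,v_2\in\R^N$ be deterministic vectors that are orthonormal, and orthogonal to $\iota$, for the inner product $(v,v')\mapsto v^T\bC v'$. Put $\ell_i=v_i^Te$. Then
\[
\dtv\big(\Law(\Theta,\ell_1,\ell_2,\xi),\ \Law(\Theta)\otimes\Nor(0,I_{p+2})\big)\to0.
\]
\end{lem}

\subsubsection{Proofs}

\noindent{\bf Proof of Lemma \ref{l3}.} We compute the joint density of the curves and the residuals, and differentiate it along motions that leave the estimator unchanged.

\medskip
\noindent\textit{Step 1: the density.} Put $G=\bP^{-1/2}Z$ and $y=\bP^{1/2}e$. Then $G$ is standard Gaussian, $y$ lies in the hyperplane $E=(\bP^{-1/2}\iota)^\perp$, and
\[
u=G^Ty,\qquad Q=\|y\|^2,\qquad\delta=\Lambda^{-1}u-\theta.
\]
By \eqref{ne}, $\eta=(I+Z\Lambda^{-1}Z^TW)(e+\mu\iota)-Z\theta$. For fixed $Z$, this affine map of $e+\mu\iota$ has determinant $\det(Z^TWZ+\Lambda)/\det\Lambda>0$. So $(G,y,\mu)$ has a smooth positive density $f$ on $\R^{N\times p}\times E\times\R$, proportional to $\exp(-\|G\|_F^2/2)\,\Phi$, where
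\[
\Phi=\det(Z^TWZ+\Lambda)\exp\big(-\tfrac12\eta^T\bC^{-1}\eta\big),\qquad\eta=\bP^{-1/2}y+\mu\iota+\bP^{1/2}G\delta.
\]
Along a motion $(\dot G,\dot y)$ that preserves $\mu$ and $u$, the vector $\delta$ is constant. The derivative of $\log\Phi$ is then
\begin{equation}\label{dlog}
2\tr\big(BZ^TW\bP^{1/2}\dot G\big)-\eta^T\bC^{-1}\big(\bP^{-1/2}\dot y+\bP^{1/2}\dot G\delta\big).
\end{equation}

\medskip
\noindent\textit{Step 2: the new curve.} We show that
\begin{equation}\label{s2}
\dtv\big(\Law(y,\mu,u,\xi),\ \Law(y,\mu,u)\otimes\Nor(0,I_p)\big)\to0.
\end{equation}
Let $k=\bP^{-1/2}\psi$, so that $\|k\|\le1$ and $k^Ty=S$. We may write $z_0=G^Tk+\sqrt{1-\|k\|^2}\,\zeta$, where $\zeta\sim\Nor(0,I_p)$ is independent of $(G,\eta)$. If $k=0$, then $\xi=\zeta$ and \eqref{s2} is clear.

Otherwise put $\overline k=k/\|k\|$, let $j$ be the unit vector in the direction of $\overline k-(\overline k^Ty)y/Q$, and let $x=G^Tj$. Since $k=Sy/Q+\sqrt{\|k\|^2-S^2/Q}\,j$, we have $\xi=\alpha x+\sqrt{1-\alpha^2}\,\zeta$, where $\alpha\in[0,1]$ is a function of $y$. It suffices to prove \eqref{s2} with $x$ in place of $\xi$.

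Condition on $(y,\mu,G-jx^T)$. This determines $u$, because $j\perp y$. The conditional density of $x$ with respect to $\gamma_p=\Nor(0,I_p)$ is proportional to $\Phi$. The Gaussian Poincar\'e inequality in $L^1$ \cite{Pis} states that, for smooth integrable $H$,
\[
\int\Big|H-\int H\,d\gamma_p\Big|\,d\gamma_p\le\sqrt{\pi/2}\int\|\nabla H\|\,d\gamma_p.
\]
So the distance between the conditional law of $x$ and $\gamma_p$ is at most the conditional expectation of $\|\nabla_x\log\Phi\|$. By \eqref{dlog},
\[
\nabla_x\log\Phi=2BZ^TW\bP^{1/2}j-(\eta^T\bC^{-1}\bP^{1/2}j)\,\delta.
\]
The first term has norm at most $K\|B\|^{1/2}$.

The event $\mathcal E=\{Q\ge\tau/2,\ (\overline k^Ty)^2\le Q/2\}$ depends on $y$ only, and $\p(\mathcal E)\to1$ by \eqref{cons} and \eqref{lln}. On $\mathcal E\cap\Omega$,
\[
|\eta^T\bC^{-1}\bP^{1/2}j|\le K\big(|\eta^T\bC^{-1}\bP^{1/2}\overline k|+|\overline k^Ty|\big),
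\]
and the right side is bounded in $L^2$ by \eqref{cons}. Since $\E\|\delta\|^2\to0$, we obtain $\E(1_{\mathcal E}\|\nabla_x\log\Phi\|)\to0$. This proves \eqref{s2}.

\medskip
\noindent\textit{Step 3: the residuals.} Let $(v,v')$ be either $(v_1,0)$ or $(v_2,v_1)$. Put $\ell=v^Te$ and $\Theta'=(\Theta,v'^Te)$. We show that
\begin{equation}\label{s3}
\dtv\big(\Law(\Theta',\ell),\ \Law(\Theta')\otimes\Nor(0,1)\big)\to0.
\end{equation}
We use Stein's method with infinitesimal rotations, a device used for Haar measure in \cite{Mec}.

The vector $h=\bP^{1/2}\bC v$ is orthogonal to $\bP^{-1/2}\iota$ and to $\bP^{-1/2}v'$. Let $\Pi$ be the projection on the orthogonal complement of these three vectors, and let $w=\Pi y$. Consider the vector field $\mathcal V$ given by
\[
\dot G=AG,\qquad\dot y=Ay,\qquad\dot\mu=0,\qquad\text{where }A=\frac{hw^T-wh^T}\tau.
\]
Since $A$ is skew-symmetric, $\mathcal V$ preserves $u$, $Q$ and $\|G\|_F$. Since $\dot y$ is a combination of $h$ and $w$, the field is tangent to $E$ and preserves $v'^Te$. Thus it preserves $\Theta'$.

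We have $\dot y=(\|w\|^2h-(h^Ty)w)/\tau$. The divergence of $\mathcal V$ is therefore $-(\rk\Pi)\,h^Ty/\tau$, and
\[
\dot\ell=\frac{\|w\|^2-(h^Ty)(v^T\bP^{-1/2}w)}\tau.
\]
By \eqref{dlog}, the function $\Xi=\operatorname{div}(f\mathcal V)/f$ is
\begin{align}
\Xi={}&-\frac{\|w\|^2}\tau\,v^T\eta+\frac{\eta^T\bC^{-1}\bP^{-1/2}w-\rk\Pi}\tau\,h^Ty\nonumber\\
&+2\tr\big(BZ^TW\bP^{1/2}AG\big)-\eta^T\bC^{-1}\bP^{1/2}AG\delta.\label{Xi}
\end{align}
We claim that
\begin{equation}\label{claim}
\E|\dot\ell-1|+\E|\Xi+\ell|\to0.
\end{equation}

By \eqref{cons}, deterministic linear forms in $y$ of bounded norm are bounded in $L^2$. In particular, $\E\|y-w\|^2\le K$. By \eqref{lln}, the variables $\|w\|^2/\tau$ and $\eta^T\bC^{-1}\bP^{-1/2}w/N$ tend to $1$ in probability. They are bounded on $\Omega$, so they also tend to $1$ in $L^2$. This proves that $\E|\dot\ell-1|\to0$. Since $N-3\le\rk\Pi\le N$, it also proves that the second term of \eqref{Xi} tends to $0$ in $L^1$.

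From $0=v^T\bC\iota=(v^T\iota)(\iota^T\bC\iota)+v^TW\bC\iota$ and \eqref{P}, we get $v^T\iota\to0$. Hence
\begin{equation}\label{vl}
v^T\eta-\ell=\mu\,v^T\iota+v^TZ\delta\to0\quad\text{in }L^2.
\end{equation}
The first term of \eqref{Xi} is therefore $-\ell+o(1)$ in $L^1$.

On $\Omega$ we have $\|A\|_F\le K/\sqrt N$, so the third term is at most $K\|ZBZ^TW\|_F/\sqrt N$ in absolute value. Given $Z$, the covariance matrix of $Z\delta$ is $(ZBZ^TW)\bC(ZBZ^TW)^T$. Hence $\E\|ZBZ^TW\|_F^2\le K\E\|Z\delta\|^2=o(N)$, and the third term tends to $0$ in $L^1$.

On $\Omega$, the fourth term is bounded in absolute value by
\[
K\,|\eta^T\bC^{-1}\bP^{1/2}h|\,\frac{\|Z\delta\|}{\sqrt N}+K\,|h^T\bP^{-1/2}Z\delta|,
\]
which tends to $0$ in $L^1$ by Lemma \ref{l2}. This proves \eqref{claim}.

Let $H(\Theta',s)$ be smooth with compact support and $|H|\le1$. Let $\overline H(\Theta')$ be its mean for $s\sim\Nor(0,1)$. Stein's equation $\partial_s\phi-s\phi=H-\overline H$ has a solution with $|\phi|\le\sqrt{2\pi}$ and $|\partial_s\phi|\le4$ \cite[Lemma 2.4]{CGS}. Its integral formula shows that it is smooth in all variables. Integrating the divergence of $\phi(\Theta',\ell)f\mathcal V$ gives
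\[
\E\big[\dot\ell\,\partial_s\phi(\Theta',\ell)+\Xi\,\phi(\Theta',\ell)\big]=0.
\]
To justify this, insert a smooth cutoff in $\|G\|_F^2+\|y\|^2+\mu^2$, a quantity that $\mathcal V$ preserves, and remove it by dominated convergence. It follows that
\[
\big|\E H(\Theta',\ell)-\E\overline H(\Theta')\big|\le4\,\E|\dot\ell-1|+\sqrt{2\pi}\,\E|\Xi+\ell|.
\]
Taking the supremum over $H$ and using \eqref{claim}, we obtain \eqref{s3}.

Since $(\Theta,\ell_1,\ell_2)$ is a function of $(y,\mu,u)$, the lemma follows from \eqref{s2} and the two cases of \eqref{s3}.\hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{t2}.} Theorem \ref{t1} gives the upper bound. For the lower bound, we may pass to a subsequence along which $\lambda_n\to\lambda\in[0,\infty]$. Write $\mmse(L\mid O)=\E\big(L-\E(L\mid O)\big)^2$.

For $v\in\R^N$, let $v^\sharp=v-\iota\,(\iota^T\bC v)/(\iota^T\bC\iota)$. Then $v^{\sharp T}e=v^Te$. Moreover $v^\sharp=(Wv)^\sharp$, so $\|v^\sharp-Wv\|=o(\|Wv\|)$ by \eqref{P}. By the Gram--Schmidt procedure, choose $v_1,v_2$ as in Lemma \ref{l3}, and numbers $s\ge0$, $r_1$, $r_2$, such that
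\[
\psi^\sharp=s\,v_1,\qquad(\bC^{-1}\bc)^\sharp=r_1v_1+r_2v_2.
\]
Then $S=s\ell_1$, $s^2=b(1+o(1))$ and $sr_1=\bc^T\psi^\sharp=a+o(\sqrt b)$. Hence, also when $b=0$,
\begin{equation}\label{Rr}
R_n=\sigma^2-r_1^2\,\frac{\lambda_n}{1+\lambda_n}+o(1).
\end{equation}

The variable $\eta_0'=\eta_0-\bc^T\bC^{-1}\eta$ is independent of $(\eta,Z,z_0)$. From $\iota^T\bc\to0$ and \eqref{vl} we get
\[
\E\eta_0'^2=\sigma^2-r_1^2-r_2^2+o(1),\qquad\eta_0-\eta_0'-r_1\ell_1-r_2\ell_2\to0\quad\text{in }L^2.
\]
Since $Y_{\bi_0}-\eta_0$ is a function of $z_0$, the infimum in the theorem is at least
\begin{equation}\label{low}
\mmse(\eta_0\mid\Theta,z_0)=\sigma^2-r_1^2-r_2^2+\mmse(r_1\ell_1+r_2\ell_2\mid\Theta,z_0)+o(1).
\end{equation}

By Lemma \ref{l3}, the law of $(\Theta,\ell_1,\ell_2,z_0)$ is within $o(1)$, in total variation, of its law in the following model. The variable $\Theta$ keeps its law, $(\ell_1,\ell_2,\xi)$ is standard Gaussian and independent of $\Theta$, and
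\begin{equation}\label{dec}
z_0=s\ell_1\frac uQ+\sqrt{(1-s^2\ell_1^2/Q)_+}\;\xi.
\end{equation}
Given $\eta$, the variable $\|Z^TW\eta\|^2/Q_0$ is chi-squared with $p$ degrees of freedom, and $Q_0/\tau\to1$ in probability. With \eqref{F} and \eqref{lln}, this gives
\begin{equation}\label{snr}
\frac{s\|u\|}Q=\sqrt{\lambda_n}+o_\p\big(1+\sqrt{\lambda_n}\big).
\end{equation}

If $\lambda<\infty$, the model simplifies further. Pinsker's inequality gives
\[
\dtv\big(\Nor(0,(1-x)I_p),\Nor(0,I_p)\big)\le Kx\sqrt p\qquad(0\le x\le1/2),
\]
and $\sqrt p\,s^2\ell_1^2/Q=O_\p(p^{-1/2})$. Together with \eqref{snr}, this allows us to replace \eqref{dec}, at a cost $o(1)$ in total variation, by
\begin{equation}\label{dec2}
z_0=\sqrt\lambda\,\ell_1\frac u{\|u\|}+\xi.
\end{equation}
Here $u\ne0$ almost surely, since $u$ is a nonconstant affine function of $\eta$ given $Z$.

In model \eqref{dec2}, the last $\mmse$ in \eqref{low} equals $r_2^2+r_1^2/(1+\lambda)$. If $\lambda=\infty$, we use model \eqref{dec}. There this $\mmse$ is at least $r_2^2$, because $\ell_2$ is independent of $(\Theta,\ell_1,z_0)$.

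These lower bounds transfer to the true law. Indeed, suppose that $\dtv(\Law(L,O),\Law(L',O'))\to0$, where $L'$ is centered Gaussian with bounded variance. Let $[\,\cdot\,]_M$ denote truncation to $[-M,M]$. Uniformly in $\phi$,
\begin{align*}
\E(L-\phi(O))^2&\ge\E\big([L']_M-[\phi(O')]_M\big)^2-M^2o(1)\\
&\ge\Big(\mmse(L'\mid O')^{1/2}-\|L'-[L']_M\|_{L^2}\Big)_+^2-M^2o(1).
\end{align*}
Letting $n\to\infty$ and then $M\to\infty$ gives $\mmse(L\mid O)\ge\mmse(L'\mid O')-o(1)$.

Thus \eqref{low} is at least $\sigma^2-r_1^2+r_1^2/(1+\lambda)-o(1)$, which equals $R_n-o(1)$ by \eqref{Rr}.\hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{t3}.} Again assume that $\lambda_n\to\lambda$. Under the product law, $z_0$ is standard Gaussian and independent of $(\mu,u)$.

If $\lambda<\infty$, we use model \eqref{dec2}. There the law of $z_0$ given $(\mu,u)$ is $\Nor(0,I+\lambda uu^T/\|u\|^2)$. For every $u\neq0$, its distance from $\Nor(0,I)$ equals $\dtv(\Nor(0,1+\lambda),\Nor(0,1))$.

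If $\lambda=\infty$, then \eqref{dec} and \eqref{snr} show that $|u^Tz_0|/\|u\|\to\infty$ in probability. Under the product law, $u^Tz_0/\|u\|$ is standard normal. Hence $\mathcal T_n\to1$.

The last assertion follows from $\lambda_n\asymp p\|W\psi\|^2/N$.\hfill$\Box$

\subsection{Proofs of the corollaries}

\noindent{\bf Proof of Corollary \ref{c1}.} We return to the notation of Section 3. The weighted estimator is the minimizer of \eqref{crit} after $\mathbf X$, $\mathbf Y$ and $\one$ have been multiplied on the left by $\bP^{-1/2}$. This replaces $(\bP,\bC,\psi,\bc)$ by $(I,\sigma^2I,\bP^{-1/2}\psi,\sigma^2\bP^{-1/2}\psi)$. The first three properties in \eqref{P} are then immediate.

For the last one, the argument following \eqref{P} gives $\|\bP\one-\overline\Psi\one\|=o(\sqrt N)$, where $\overline\Psi=\sum_\bk\Psi(\bk)>0$. So $\|\bP^{-1}\one-\one/\overline\Psi\|=o(\sqrt N)$, and $\one^T\bP^{-1}\psi=o(\sqrt N)$. This proves the last property, and also that $k_n=\psi^T\bP^{-1}\psi+o(1)$.

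The proofs of Theorems \ref{t1} and \ref{t2} therefore apply, with $a_n=b_n=\sigma^2k_n$ and $\tau_n=N\sigma^2$. This gives the stated error and the value of $\omega$. With the true parameters and all the data, the noise is known on $\mathcal S_n$, and the best error is the conditional variance $\sigma^2(1-\psi^T\bP^{-1}\psi)$.\hfill$\Box$

\bigskip
\noindent{\bf Proof of Corollary \ref{c2}.} Counting lattice points in shells around $\bi_0$ gives
\[
\|W\psi\|^2\le\|\psi\|^2\le K(1+L_n)^d\exp(-2\vartheta L_n).
\]
Let $\bi$ be the visited site nearest to $\bi_0$. Move it one step away from $\bi_0$, along a coordinate in which the two sites differ most. The resulting site $\bj$ is visited, and its distance from $\bi_0$ is at least $L_n+d^{-1/2}$. Hence
\[
\|W\psi\|^2\ge\tfrac12(\psi_\bi-\psi_\bj)^2\ge K^{-1}\exp(-2\vartheta L_n).
\]
So $\lambda_n\to\infty$ in the first case and $\lambda_n\to0$ in the second, and Theorem \ref{t3} gives the result.\hfill$\Box$

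\begin{thebibliography}{99}

\bibitem{AZP} A. Atanasov, J. A. Zavatone-Veth and C. Pehlevan. Risk and cross validation in ridge regression with correlated samples. arXiv:2408.04607, 2024.

\bibitem{BCH} B. Balle, G. Cherubin and J. Hayes. Reconstructing training data with informed adversaries. arXiv:2201.04845, 2022.

\bibitem{BZ} P. C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \textit{Ann. Statist.} 49 (2021), 1864--1903.

\bibitem{BDN} S. Bouka, S. Dabo-Niang and G. M. Nkiet. On estimation and prediction in spatial functional linear regression model. arXiv preprint, 2019.

\bibitem{BNMN} S. Bouka, E. D. D. Nkou, A. Mbina Mbina and G. M. Nkiet. Testing for point-impact effects in a spatial semi-functional linear regression model. arXiv:2609.30161, 2026.

\bibitem{CGS} L. H. Y. Chen, L. Goldstein and Q.-M. Shao. \textit{Normal Approximation by Stein's Method}. Springer, 2011.

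\bibitem{CKS} C. Crambes, A. Kneip and P. Sarda. Smoothing splines estimators for functional linear regression. \textit{Ann. Statist.} 37 (2009), 35--72.

\bibitem{DSSUV} C. Dwork, A. Smith, T. Steinke, J. Ullman and S. Vadhan. Robust traceability from trace amounts. \textit{Proc. FOCS} (2015), 650--669.

\bibitem{Gol} A. S. Goldberger. Best linear unbiased prediction in the generalized linear regression model. \textit{J. Amer. Statist. Assoc.} 57 (1962), 369--375.

\bibitem{KRS} S. P. Kasiviswanathan, M. Rudelson and A. Smith. The power of linear reconstruction attacks. arXiv:1210.2381, 2012.

\bibitem{KL} V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. \textit{Bernoulli} 23 (2017), 110--133.

\bibitem{Mec} E. Meckes. Linear functions on the classical matrix groups. \textit{Trans. Amer. Math. Soc.} 360 (2008), 5355--5366.

\bibitem{MBS} M. Mutis, U. Beyaztas and H. L. Shang. Robust spatial scalar-on-function regression: a Fisher-consistent redescending M-estimation approach. arXiv:2605.00470, 2026.

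\bibitem{Pis} G. Pisier. Probabilistic methods in the geometry of Banach spaces. In \textit{Probability and Analysis}, Lecture Notes in Math. 1206, Springer, 1986, 167--241.

\bibitem{SOJH} S. Sankararaman, G. Obozinski, M. I. Jordan and E. Halperin. Genomic privacy and limits of individual detection in a pool. \textit{Nature Genetics} 41 (2009), 965--967.

\bibitem{TMJB} J. Tan, B. Mason, H. Javadi and R. G. Baraniuk. Parameters or privacy: a provable tradeoff between overparameterization and membership inference. arXiv:2202.01243, 2022.

\end{thebibliography}

\end{document}
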